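# THE OPTIMAL TAIL OF WEAK REGRET IN DUELING BANDIT PROBLEMS

Claude

*Autonomous unpublished manuscript*

Two of $n\ge 3$ arms are selected for each game of an unending sequence. One unknown arm wins each of its games with probability at least $p>1/2$, where $p$ is also unknown, and the other games may have arbitrary outcomes. The weak regret $X$ is the total number of games that this arm misses. We give one rule under which $\mathbb P(X>t)\le 10\exp\{-c(2p-1)^2t/n\}$ for all $n$, $p$ and $t$, with $c$ an absolute constant. For every fixed $n$ and $p$, the worst-case value of $\mathbb P(X>t)$ under the same rule is $(4p(1-p))^{t/(2n-4)+o(t)}$. We prove that no rule whose regret is always finite has a better exponent, and that knowing $p$ exactly doubles the best exponent. We also give a simple index rule, which does not use $p$, whose expected regret is asymptotically within a factor $1.21$ of the best that is possible when $p$ is known.

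**Keywords:** dueling bandits, weak regret, large deviations

## 1. INTRODUCTION

In a dueling bandit problem, a learner repeatedly selects two of $n$ arms and sees which of them wins a game. Under the weak regret criterion, a game costs nothing if the best arm takes part and costs one unit otherwise. This is the natural criterion when two items are shown to a customer who is satisfied as long as her favorite is one of them. The total cost $X$ over an infinite horizon can be finite, so it makes sense to ask how small its mean, and its whole upper tail, can be made.

We work in the model of Peköz, Ross and Zhang [8]. The only assumption is that some arm wins each of its games with conditional probability at least $p>1/2$. Put $q=1-p$ and $a=2p-1$. The main theorem of [8] bounds $E[X]$ under the Beat the Winner (BTW) rule by a quantity of order $n^2+n/a^4+1/a^6$. In Section 2, we introduce a rule called Beat the Champion (BTC), which does not use $p$, and prove that

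$$\mathbb P(X>t)\le 10\,e^{-ca^2t/n}\quad\text{for all }t,\qquad\qquad \mathbb P(X>t)\le (4pq)^{\frac{t}{2(n-2)}+o(t)}\quad\text{as }t\to\infty .$$

The first bound gives $E[X]=O(n/a^2)$. When $p$ is bounded away from 1, it is optimal at every $t$ apart from its constants. The second bound has exactly the best exponent, for each $n$ and $p$, among rules whose regret is always finite.

In Section 3, we study two index rules. The first does not use $p$ and satisfies $E[X]\le n(1.21/a^2+0.86/a+0.5)$. The second uses $p$ and shows that the optimal tail is then $(4pq)^{t/(n-2)+o(t)}$. Thus, not knowing $p$ costs exactly half of the exponent.

Dueling bandits were introduced by Yue and Joachims [13], and weak regret by Yue *et al.* [12]. Chen and Frazier [2] obtained the first bound that does not grow with the horizon, for their rule WS-W. That bound was improved to $O(n^2/a^2)$ in [8]. Kolpaczki *et al.* [6] obtained $O(n\log n/a^2)$ with a variant of BTW whose round lengths depend on $a$. The best order known is $O(n/a^2)$, due to Saad *et al.* [9], who also showed that it cannot be improved (see [11, Appendix D] for the conversion of their results to the present criterion). Wang and Ding [11] recently obtained $O(n\Delta^{-2}\log(1/\Delta))$ by screening an incumbent against all other arms and holding a tournament among those that appear to beat it. Here $\Delta$ is the smallest gap between any two arms; they also treat the case of a known lower bound on $a$. The results quoted from [6,9,11] assume fixed winning probabilities for all pairs, and all the results above concern the mean. Regret tails have been studied for classical bandits ([4,10]), but we know of no earlier determination of the optimal tail of weak regret.

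Several of our ingredients come from this literature. BTC uses the queue of BTW, the alternation of screening and tournaments found in [11], and the knockout tournament with lengthening series of Feige *et al.* [5] (see also [3]). What is new is a schedule in which the tournaments cost nothing in the exponent. The lower bounds use change of measure in the manner of Lai and Robbins [7], which Fan and Glynn [4] applied to regret tails. The index rules modify WS-W, and the second of them is related to the likelihood rule of Chandrasekaran and Karp [1].

## 2. THE TAIL OF WEAK REGRET: BEAT THE CHAMPION

Let $n\ge3$ and $1/2<p<1$. A *rule* chooses two distinct arms for each game, using the past and possibly randomization. An *environment* produces the outcomes, and may also use the past. Let $\mathcal E_p$ be the class of environments with an arm $i^*$ that wins each of its games with probability at least $p$, conditional on everything before the outcome. Let $X$ be the number of games that $i^*$ misses. For a given rule, put

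$$\phi_p(t)=\sup_{\mathcal E_p}\mathbb P(X>t).$$

We use the constants

$$I=\tfrac12\log\frac1{4pq},\qquad \sigma=\tfrac12\log\frac pq .$$

The *lead* of an arm in a set of games is its wins minus its losses. Ties in the rules below may be broken in any fixed way.

The following standard estimates are proved in the Appendix.

LEMMA 2.1: *Select some of the games of $i^*$, deciding on each before its outcome is seen, and let $S_k$ be the lead of $i^*$ in the first $k$ selected games. An event involving $S_k$ is understood to require that at least $k$ games are selected. Then, for $x<a$, $d>0$ and $m\ge1$:*

*(i)* $\mathbb P(S_m\le xm)\le e^{-(a-x)^2m/2}$;

*(ii)* $\mathbb P(S_k\le -d\text{ for some }k\le m)\le e^{-d^2/(2m)}$;

*(iii)* $\mathbb P(S_k\le xk-d\text{ for some }k)\le e^{-2(a-x)d}$;

*(iv) $\exp\{Ik-\sigma S_k\}$, with $k$ the number of games selected so far, is a supermartingale.*

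*These statements also hold conditional on the past at a stopping time at which the selection starts.*

### 2.1. Beat the Champion

To motivate the rule, consider BTW. It keeps the arms in a queue, initially in random order. In round $k$ the first two play until one has $k$ wins, and the loser moves to the back. By Lemma 2.1(iv), $i^*$ loses round $k$ with conditional probability at most $e^{-2Ik}$, and such a loss costs at most $2(n-2)(k+n)$ games. Since $\prod_k(1+e^{2\mu(k+n)-2Ik})$ converges for $\mu<I$, the tail of $X$ decays with exponent at least $I/(n-2)$. We will see that this is optimal. However, the initial wait alone has mean of order $n^2$.

Tournaments can make the mean linear in $n$, but they add games that $i^*$ misses while it is waiting. To keep the exponent, these games must be saved elsewhere. We save them by pairing candidates with one another, since a close contest gives evidence against both players at once.

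BTC proceeds in stages. Stage $j\ge1$ has parameters

$$b_j=j^2,\qquad M_j=2^{j+2},\qquad N_j=b_jM_j,\qquad \eta_j=\sqrt{2\log(nM_j^2)/b_j}.$$

We omit the subscript when the stage is fixed. Note that $b_{j+1}\le4b_j$, that $2N_j\le N_{j+1}\le 8N_j$, and that $\eta_j\to0$.

A *round* consists of $b$ games between the first two arms in the queue, and a *lap* consists of $n-1$ rounds. An arm *routs* its opponent in a round if its lead in that round is at least $\eta b$.

*Beat the Champion Rule*

- Put the arms in a queue in any order, and let any arm $h$ be the champion.
- For stage $j=1,2,\ldots$
  - Play $M$ laps. After each round, send one of its two players to the back of the queue. If $h$ played, send $h$ if it was routed and its opponent otherwise. If $h$ did not play, send the player with fewer wins.
  - Using only the results of this stage, strike out each arm $i$ for which either of the following holds.
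    - (S1) $i$ was routed in at least $M/4$ rounds.
    - (S2) $i\ne h$ met $h$ in at least $M/2$ rounds and won at most half of their first $N/2$ games.
  - Let the *shortlist* $A$ consist of the remaining arms. If $|A|\ge2$, hold the playoff below, which leaves the queue unchanged.
  - If $A$ now consists of one arm, make it the champion. If $A$ is empty, keep $h$.

In a playoff, the *host* is $h$ if $h\in A$, and otherwise the lowest numbered member of $A$. A *tour* is based on $m\ge1$ disjoint pairs of members of $A$, and assigns one game to each of the $n$ arms as follows.

- Each pair plays one game, which is assigned to both of its members.
- Each unpaired arm other than the host, whether or not it is in $A$, is assigned a game against the host.
- The host, if unpaired, is assigned a further game against another member of $A$.

Thus, a tour has $n-m$ games, and every arm's assigned opponent belongs to $A$.

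After every tour, we apply the *trailing test*: a member $k$ is removed from $A$ if some arm $i$ has a lead of at least $\eta N$ in the games against $k$ that were assigned to $i$ during this playoff. The playoff stops as soon as $|A|\le1$.

*Playoff Rule*

- Play $N$ tours, each based on $\lfloor |A|/2\rfloor$ pairs from the current set $A$. Let $r$ be the size of $A$ afterwards.
- If $r\ge4$, hold a knockout tournament, with no further tours. At level $s=1,2,\ldots$, pair the members of $A$, with one bye if their number is odd. Each pair plays a series of $sN/8$ games, and its loser is removed.
- If $r\le3$, repeat the following. Choose two members of $A$ and play $N$ tours based on this pair alone, breaking off if either member is removed. If both survive, regard the pair's $N$ games as a series and remove its loser.

Each repetition in the last case removes an arm, so a playoff has at most $3N$ tours.

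### 2.2. Counting the Missed Games

The next two lemmas hold for every sequence of outcomes. Call a round a *lapse* if $i^*$ plays in it and does not rout its opponent. Let $F_j$ be the number of lapses in stage $j$, and let $R_j$ be the number of rounds of that stage in which $i^*$ is routed.

LEMMA 2.2: *(i) Arm $i^*$ is sent to the back only after a lapse. If this happens in stage $j$, it waits $n-2$ rounds, each of at most $b_{j+1}$ games.*

*(ii) If $i^*$ is sent back fewer than $M/4$ times in a stage, then it meets every other arm in more than $M/2$ rounds of that stage.*

*(iii) Stage $j$ has a playoff only if $F_j\ge M_j/4$.*

PROOF: An arm that routs its opponent is never sent back. An arm at the back reaches the second position after $n-2$ rounds, which is less than a lap. This proves (i).

In (ii), the rounds that $i^*$ misses consist of a possible initial wait within the first lap and at most $M/4-1$ further waits, each touching at most two laps. Hence, $i^*$ plays every round of at least

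$$M-1-2(M/4-1)=M/2+1$$

laps. In each such lap, the queue brings it all $n-1$ opponents.

If $F_j<M/4$, then (i) and (ii) show that $i^*$ routs every other arm more than $M/4$ times. All these arms are struck out by (S1), which proves (iii). ■

LEMMA 2.3: *Suppose that a playoff starts with $r_0$ shortlisted arms and has $T$ tours.*

*(i) Each of the $n$ arms misses at most $(n-2)T$ games of the playoff, including the knockout.*

*(ii) Each arm has a lead of at most $n(\eta N+1)$ in its $T$ assigned games.*

*(iii) If the champion is shortlisted and never removed, it misses at most $4(r_0-1)N$ games of the playoff.*

PROOF: Suppose that there is a knockout, and let $r_s$ arms enter level $s$, so that $r_1=r\ge4$. Because $r_{s+1}-1\le(r_s-1)/2$, its number of games is

$$\frac N8\sum_{s\ge1}s(r_s-r_{s+1})=\frac N8\sum_{s\ge1}(r_s-1)\le\frac{(r-1)N}{4}\le(\lfloor r/2\rfloor-1)N. \tag{2.1}$$

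In a tour based on $m$ pairs, an arm misses at most $n-m-1=(n-2)-(m-1)$ games. A knockout is preceded by $N$ tours with $m\ge\lfloor r/2\rfloor$. By (2.1), the savings of $m-1$ games in each of these tours cover the whole knockout. This proves (i).

An arm's lead in its assigned games against $k$ grows by at most one per tour. Once it reaches $\eta N$, arm $k$ leaves $A$ and is not an assigned opponent again in this playoff. Summing over $k$ gives (ii).

In (iii), the champion is always the host. In each tour it can miss only the games of the pairs, of which there are at most $r_0-1$. Now use $T\le3N$ and (2.1). ■

### 2.3. The Regret Bounds

We will use the following fact, obtained by successive conditioning. If each round of a stage has some property with conditional probability at most $\pi$, and $Z$ counts the rounds having it, then for $u\ge0$,

$$E[e^{uZ}\mid\text{earlier stages}]\le(1+\pi e^u)^{nM}\le\exp\{nM\pi e^u\}. \tag{2.2}$$

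By Lemma 2.1(i), $i^*$ is routed in a round with conditional probability at most

$$e^{-(a+\eta)^2b/2}\le e^{-a^2b/2}/(nM^2).$$

Hence,

$$E[e^{a^2b_jR_j/2}\mid\text{earlier stages}]\le e^{1/M_j}. \tag{2.3}$$

LEMMA 2.4: *Let $B_j$ be the event that $i^*$ is struck out or removed from $A$ in stage $j$. Then*

$$\mathbb P(B_j)\le6e^{-a^2N_j/192}.$$

PROOF: There are four ways in which $B_j$ can occur.

First, by (2.3) and $M\ge8$, (S1) applies to $i^*$ with probability at most $e^{1/8}e^{-a^2N/8}$.

Second, by Lemma 2.1(i), (S2) applies to $i^*$ with probability at most $e^{-a^2N/4}$.

Third, $i^*$ may lose a series. Its $s$th series has at least $sN/8$ games. With $z=e^{-a^2N/16}$, Lemma 2.1(i) bounds the probability of such a loss by $\min\{1,\sum_{s\ge1}z^s\}\le2z$.

Finally, $i^*$ may fail the trailing test. Suppose that $a\ge4\eta$. Then $(a-\eta)^2\ge\eta^2+a^2/2$, so a round is a lapse with conditional probability at most $e^{-a^2b/4}/(nM^2)$. By Lemma 2.2(iii) and (2.2) with $u=a^2b/4$, the probability that there is any playoff is at most

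$$\mathbb P(F_j\ge M/4)\le e^{1/8}e^{-a^2N/16}.$$

Suppose instead that $a<4\eta$. Each arm is assigned at most $3N$ games against $i^*$. By Lemma 2.1(ii), $i^*$ fails the test with probability at most

$$ne^{-\eta^2N/6}\le e^{-\eta^2N/12}\le e^{-a^2N/192},$$

where we used $\eta^2N/12\ge\eta^2b/2\ge\log n$.

Adding the four bounds proves the lemma, since $2e^{1/8}+3<6$. ■

THEOREM 2.5: *For all $n\ge3$ and $1/2<p<1$, BTC has the following properties.*

*(a) With an absolute constant $c>0$,*

$$\phi_p(t)\le10\,e^{-ca^2t/n}\qquad\text{for all }t\ge0.$$

*In particular, $E[X]=O(n/a^2)$ uniformly over $\mathcal E_p$.*

*(b)*

$$\limsup_{t\to\infty}\frac1t\log\phi_p(t)\le-\frac{I}{n-2}.$$

PROOF: (a) If $i^*$ is the champion at the start of stage $j$ and is shortlisted, let $Y_j$ be the number of other shortlisted arms. Otherwise, let $Y_j=0$. In the former case, $i^*$ was routed, and hence sent back, fewer than $M_j/4$ times. By Lemma 2.2(ii), another arm can then escape (S2) only by winning more than half of its first $N_j/2$ games against $i^*$. Therefore,

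$$E[Y_j]\le ne^{-a^2N_j/4}. \tag{2.4}$$

Fix $J\ge1$, and suppose that none of $B_J,B_{J+1},\ldots$ occurs. In each stage $j>J$, arm $i^*$ is then the champion, is shortlisted, and is never removed. We count the games that it misses.

- By Lemma 2.3(i), any stage $j$ costs at most $(n-1)N_j+3(n-2)N_j\le4nN_j$. The first $J$ stages thus cost at most $8nN_J$.
- A wait carried over into stage $J+1$ costs at most $nb_{J+1}\le nN_J$.
- Any later wait follows a rout of $i^*$ in some stage $j>J$, and its rounds cost at most $nb_{j+1}\le4nb_j$.
- By Lemma 2.3(iii), a playoff in stage $j>J$ costs at most $4N_jY_j$.

On this event, therefore,

$$X\le9nN_J+4n\sum_{j\ge1}b_jR_j+4\sum_{j>J}N_jY_j .$$

It follows that

$$\mathbb P(X>17nN_J)\le\sum_{j\ge J}\mathbb P(B_j)+\mathbb P\Big(\sum_{j\ge1}b_jR_j>N_J\Big)+\mathbb P\Big(\sum_{j>J}N_jY_j>nN_J\Big).$$

Put $x=a^2N_J/192$ and $\nu_j=N_j/N_J$, so that $\nu_j\ge1+j-J$ for $j\ge J$. Apply Lemma 2.4 to the first term, and Markov's inequality with (2.3) and (2.4) to the other two. Since $\sum_j1/M_j=1/4$, we obtain for $x\ge1$

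$$\mathbb P(X>17nN_J)\le6\sum_{j\ge J}e^{-x\nu_j}+e^{1/4-96x}+\sum_{j>J}\nu_je^{-48x\nu_j}\le10e^{-x}.$$

For $x<1$, the final bound is trivial.

If $t\ge17nN_1=136n$, take the largest $J$ with $17nN_J\le t$. Then $N_J>t/(136n)$, which gives (a) with $c=1/(192\cdot136)$. For smaller $t$, the asserted bound exceeds 1.

(b) Let $T_j$ be the number of tours in stage $j$, with $T_j=0$ if there is no playoff. Lemmas 2.2(i) and 2.3(i) give

$$\frac X{n-2}\le b_1+\sum_{j\ge1}(b_{j+1}F_j+T_j). \tag{2.5}$$

Fix $0<\mu<I$, and condition on the past $\mathcal G_j$ at the end of the laps of stage $j$. Suppose that a playoff follows. Apply Lemma 2.1(iv) to the games assigned to $i^*$, stopping at the end of the playoff. With Lemma 2.3(ii), this gives

$$E[e^{\mu T_j}\mid\mathcal G_j]\le E[e^{IT_j}\mid\mathcal G_j]\le e^{\sigma n(\eta_jN_j+1)}\le e^{4\sigma n(\eta_jb_j+1)F_j},$$

where the last inequality uses $M_j\le4F_j$ from Lemma 2.2(iii). The resulting bound also holds when there is no playoff. Thus, with $u_j=\mu b_{j+1}+4\sigma n(\eta_jb_j+1)$,

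$$E[e^{\mu(b_{j+1}F_j+T_j)}\mid\mathcal G_j]\le e^{u_jF_j}.$$

By Lemma 2.1(iv) and Markov's inequality, a round of stage $j$ is a lapse with conditional probability at most $\pi_j=e^{-(I-\sigma\eta_j)b_j}$. Hence, (2.2) yields

$$E[e^{\mu(b_{j+1}F_j+T_j)}\mid\text{earlier stages}]\le\exp\{nM_j\pi_je^{u_j}\}. \tag{2.6}$$

Because $\eta_j\to0$, $b_{j+1}/b_j\to1$ and $\log M_j=O(j)$,

$$nM_j\pi_je^{u_j}=\exp\{-(I-\mu+o(1))j^2\}.$$

These numbers are summable and depend only on $j$, $n$, $p$ and $\mu$. By (2.5), (2.6) and monotone convergence,

$$\sup_{\mathcal E_p}E[e^{\mu X/(n-2)}]<\infty .$$

Apply Markov's inequality and let $\mu\uparrow I$. ■

We have not tried to optimize $c$. A small explicit constant for the mean is obtained in Section 3.1.

### 2.4. Lower Bounds

Call a rule *consistent* if $X<\infty$ almost surely whenever each pair has a fixed winning probability, independent of the past, and some arm beats every other with probability greater than $1/2$. BTW, WS-W and BTC are consistent.

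A consistent rule must eventually keep an arm in every game even when that arm's advantage is very small. Only one seat is then left for testing the other arms. This is the source of the factor two in the next theorem.

THEOREM 2.6: *Let $n\ge3$ and $1/2<p<1$. Every consistent rule satisfies*

$$\liminf_{t\to\infty}\frac1t\log\phi_p(t)\ge-\frac I{n-2}. \tag{2.7}$$

*Every rule, including one that uses $p$, satisfies*

$$\liminf_{t\to\infty}\frac1t\log\phi_p(t)\ge-\frac{2I}{n-2}. \tag{2.8}$$

PROOF: Fix $0<\epsilon<1/2$. Under $\mathbb Q$, let arm 1 win each of its games with probability $1/2+\epsilon$, and let all other games be fair. By consistency, there is an $m$ such that arm 1 misses at most $m$ games with $\mathbb Q$-probability at least $1/2$.

Consider the first $L$ games, and put $s=(L+m)/(n-1)$. If arm 1 misses at most $m$ of them, the other arms make at most $L+m$ appearances, so one of them plays at most $s$ games. Hence, for some $k\ne1$ depending on $L$, the event

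$$D=\{\text{of the first }L\text{ games, arm 1 misses at most }m\text{ and arm }k\text{ plays at most }s\}$$

has $\mathbb Q(D)\ge1/(2n)$.

Let $\mathbb P_k$ agree with $\mathbb Q$, except that $k$ wins each of its games with probability $p$. This environment is in $\mathcal E_p$, with $i^*=k$. The log likelihood ratio of $\mathbb Q$ to $\mathbb P_k$ has one term for each game of $k$. Under $\mathbb Q$, the terms from its games against arm 1 form an initial segment of an i.i.d. sequence with mean

$$I_\epsilon=(\tfrac12-\epsilon)\log\frac{1/2-\epsilon}{p}+(\tfrac12+\epsilon)\log\frac{1/2+\epsilon}{q}>0.$$

By the strong law of large numbers, the probability that any of the first $\lfloor s\rfloor$ partial sums of this sequence exceeds $(I_\epsilon+\epsilon)s$ tends to 0 as $L\to\infty$. On $D$, there are at most $m$ other terms, each at most $\log(1/(2q))$. Therefore, for large $L$,

$$\mathbb P_k(X\ge L-s)\ge\mathbb P_k(D)\ge\frac{(2q)^m}{4n}\,e^{-(I_\epsilon+\epsilon)s}.$$

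Choose the least $L$ with $L-s>t$, so that $s=t/(n-2)+O(1)$. Let $t\to\infty$ and then $\epsilon\downarrow0$. Since $I_\epsilon\to I$, we obtain (2.7).

For (2.8), let all games be fair under $\mathbb Q$, and put $s=2L/n$. For some $k$, the event $D$ that $k$ plays at most $s$ of the first $L$ games has $\mathbb Q(D)\ge1/n$. Define $\mathbb P_k$ from $\mathbb Q$ as before. All terms of the log likelihood ratio now come from an i.i.d. sequence with mean $I$, so for large $L$,

$$\mathbb P_k(X\ge L-s)\ge e^{-(I+\epsilon)s}/(2n).$$

The least $L$ with $L-s>t$ has $s=2t/(n-2)+O(1)$, and (2.8) follows. ■

Theorems 2.5 and 2.6 show that under BTC

$$\lim_{t\to\infty}\frac1t\log\phi_p(t)=\frac{\log(4pq)}{2(n-2)}$$

for all $p$ at once, and that no consistent rule does better at even one value of $p$. The proof of Theorem 2.6 uses only fixed winning probabilities, so the optimal exponent is the same in that smaller model.

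The next proposition gives lower bounds that are not asymptotic. It follows from a standard relative entropy argument, given in the Appendix. The order of its second bound is due to [9].

PROPOSITION 2.7: *Let $H$ be the binary entropy function, in natural units. For every rule and every positive integer $t$,*

$$\sup_{\mathcal E_p}\mathbb P(X\ge t)\ge\frac1{32}e^{-60It/n},\qquad\quad\sup_{\mathcal E_p}E[X]\ge\frac{n-2}{2I}\exp\Big\{-\frac{nH(2/n)}{n-2}\Big\}.$$

For $p\le3/4$ we have $I\le a^2$, so in this range Theorem 2.5(a) is optimal at every $t$, apart from its constants.

## 3. EXPLICIT CONSTANTS: INDEX RULES

Let $g_i$ be the number of games that arm $i$ has played so far, and let $w_i$ be its lead in them. An *index rule* gives each arm an index $V_i$, a function of $(g_i,w_i)$ that starts at 0, and always selects two arms with the smallest indices. WS-W is the case $V_i=-w_i$.

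LEMMA 3.1: *Under an index rule, suppose that an arm with index $v$ misses game $t$. Then $v\ge0$, and in each of the games $1,\ldots,t$, both players began with indices at most $v$.*

PROOF: The third smallest index starts at 0. It never decreases, because the $n-2$ arms that miss a game have indices at least that large and keep them. Before any game, the two players are at or below this level and all other arms are at or above it. ■

### 3.1. The Mean When $p$ Is Unknown

*Square Root Rule*

- With $\theta=2\sqrt2$, use the index $V_i=\sqrt{w_i^2+\theta g_i}-w_i$.

THEOREM 3.2: *Under the square root rule, in every environment of $\mathcal E_p$,*

$$E[X]\le n\left(\frac{1+\sqrt2}{2a^2}+\frac{2+\sqrt2}{4a}+\frac12\right)\le\frac{2.57\,n}{a^2}.$$

PROOF: The index $V_i$ is the larger root of $y^2+2w_iy-\theta g_i$, and the other root is nonpositive. Hence, for $y>0$,

$$V_i\le y\iff\theta g_i-2yw_i\le y^2. \tag{3.1}$$

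Let $U$ be the supremum over time of the index of $i^*$. If $U>y$, then at some time

$$w_{i^*}<\frac{\theta}{2y}\,g_{i^*}-\frac y2 .$$

Lemma 2.1(iii) therefore gives $\mathbb P(U>y)\le e^{\sqrt2-ay}$ for $y>\sqrt2/a$. That is, $aU$ is stochastically at most $\sqrt2$ plus a mean 1 exponential random variable. So $U$ is finite almost surely, and

$$E[U]\le\frac{1+\sqrt2}a,\qquad E[U^2]\le\frac{4+2\sqrt2}{a^2}. \tag{3.2}$$

Suppose that $i^*$ misses game $t$, and take any $y>U$. By Lemma 3.1, each arm that has played satisfied the inequalities in (3.1) before its latest game. Consequently, after game $t$, every arm satisfies

$$\theta g_i-2yw_i\le y^2+2y+\theta.$$

Sum over $i$, using $\sum_ig_i=2t$ and $\sum_iw_i=0$, and let $y\downarrow U$. This bounds the time $t$ of every missed game, and hence their number:

$$X\le\frac{n(U^2+2U+\theta)}{2\theta}.$$

The theorem follows from (3.2). ■

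As $n\to\infty$ and $a\to0$, the lower bound on the mean in Proposition 2.7 is $(1-o(1))n/a^2$, even when $p$ is known. The square root rule is therefore asymptotically within a factor $(1+\sqrt2)/2<1.21$ of optimal. We do not claim that this factor is the best possible.

### 3.2. The Tail When $p$ Is Known

*Likelihood Rule*

- With $\gamma=2I/(n-2)$, use the index $V_i=(I+\gamma)g_i-\sigma w_i$.

THEOREM 3.3: *Let $K=I+\gamma+\sigma$. Under the likelihood rule, in every environment of $\mathcal E_p$ and for every positive integer $x$,*

$$\mathbb P(X\ge x)\le e^{K}(4pq)^{x/(n-2)}.$$

PROOF: A game raises an index by at most $K$, and after $t$ games the indices sum to $2(I+\gamma)t=n\gamma t$. Suppose that game $t$ is the $x$th game missed by $i^*$, so that $t=g_{i^*}+x$. By Lemma 3.1, every index after that game is at most $V_{i^*}+K$. Hence $\gamma t\le V_{i^*}+K$, which says that

$$Ig_{i^*}-\sigma w_{i^*}\ge\gamma x-K.$$

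By Lemma 2.1(iv) and the maximal inequality for nonnegative supermartingales, the probability that this ever happens is at most $e^{K-\gamma x}$. ■

Together with (2.8), this shows that the optimal exponent for known $p$ is $2I/(n-2)$. For every $n\ge3$ and $1/2<p<1$, it is exactly twice the optimal exponent for consistent rules.

## APPENDIX

Proof of Lemma 2.1: An increment $\xi=\pm1$ of $S_k$ has conditional mean at least $a$. By Hoeffding's lemma, the conditional mean of $e^{-u\xi}$ is at most $e^{-ua+u^2/2}$ for $u\ge0$. Hence,

$$\exp\{u(ak-S_k)-u^2k/2\},$$

held constant during games that are not selected, is a nonnegative supermartingale starting at 1. The probability that it ever reaches $z$ is at most $1/z$. Taking $u=a-x$, $u=d/m$ and $u=2(a-x)$ gives (i), (ii) and (iii), respectively.

The process in (iv) is multiplied by $1/(2p)$ after a win and by $1/(2q)$ after a loss. If the conditional probability of a win is $p'\ge p$, the mean multiplier is

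$$\frac{p'}{2p}+\frac{1-p'}{2q}\le1.$$

■

Proof of Proposition 2.7: Let all games be fair under $\mathbb Q$. Let $\mathbb P_k$ differ from $\mathbb Q$ only in that $k$ wins its games with probability $p$. By the chain rule, the relative entropy of $\mathbb Q$ with respect to $\mathbb P_k$ over a fixed number of games is $I$ times the $\mathbb Q$-expected number of those games that $k$ plays. Also, if an event has probability $\alpha$ under one law and $\beta$ under another, then data processing shows that the relative entropy of the first law with respect to the second is at least

$$\alpha\log(1/\beta)-H(\alpha). \tag{A.1}$$

For the first bound, choose $k$ whose $\mathbb Q$-expected number of appearances in the first $6t$ games is at most $12t/n\le4t$. By Markov's inequality, $k$ misses at least $t$ of these games with $\mathbb Q$-probability at least $1/5$. If $\beta$ is the $\mathbb P_k$-probability of this event, then (A.1) gives

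$$\tfrac15\log(1/\beta)\le12It/n+\log2,$$

as required.

For the second bound, choose $k$ uniformly at random and conceal it from the rule. Compare the joint laws of $k$, the first $t$ games and the next pair, when the outcomes follow $\mathbb Q$ and when they follow $\mathbb P_k$. Their relative entropy is $2It/n$. Under the first law, $k$ misses game $t+1$ with probability $1-2/n$. By (A.1), the corresponding probability $\beta_t$ under the second law satisfies

$$\beta_t\ge\exp\Big\{-\frac{2It+nH(2/n)}{n-2}\Big\}.$$

The average over $k$ of the expected regret under $\mathbb P_k$ is $\sum_{t\ge0}\beta_t$. The result follows because $\sum_{t\ge0}e^{-ut}\ge1/u$ for $u>0$. ■
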